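# On the depth needed by GNNs for node tasks with noisy labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) approximate in probability every measurable node function that respects the Weisfeiler–Lehman (1–WL) equivalence. On graphs with $r$ nodes this takes about $2r$ layers in the worst case. We show that a constant amount of independent randomness per node reduces the depth to the diameter plus $(\log r)^{O(1)}$, on every topology. The reason is a new bound for color refinement: with labels drawn from one fixed distribution of finite entropy, it stabilizes in polylogarithmically many rounds on every graph, although many nodes may remain indistinguishable. For arbitrary independent labels with point probabilities at most $p$, we obtain $r^{O(p)}(\log r)^{O(1)}$ rounds. For labels of $H$ uniform bits, with $\log\log r\ll H\ll\log r$, the worst topology takes $(2+o(1))\log r/H$ rounds. Finally, the depth undergoes a phase transition. If each label receives continuous noise with a fixed probability above $1/2$, the diameter plus $O(\log r)$ layers suffice. If this probability is $1/100$, then $\Omega(r/\log r)$ layers can be necessary on graphs of diameter two.

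## 1 Introduction

A message passing GNN moves information along one edge per layer. A network that must realize arbitrary node functions therefore needs at least as many layers as the diameter of its inputs. It may need many more, because a node must also work out which of the messages it receives come from equivalent nodes.

D'Inverno, Bianchini, Sampoli and Scarselli [1] quantified this cost. They proved that, on connected graphs with at most $r$ nodes, GNNs with $2r-1$ layers approximate in probability every measurable node function that preserves the 1–WL equivalence. By a construction of Krebs and Verbitsky [2], $2r-16\sqrt r$ layers can be too few.

That theorem approximates *in probability*, but its depth is dictated by the worst labeled graph. It is natural to ask whether the long computations survive when the topology is adversarial and the labels are somewhat random. If the noise makes all labels distinct, the diameter plus one layer is enough. This takes order $\log r$ random bits per node. With fewer bits, large sets of nodes can stay equivalent forever, and an adversary can use redundancy to protect a long computation from the noise. We show that such protection works against weak noise and fails once the noise exceeds a constant level.

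Our contributions are the following.

- There is a fixed label distribution of finite entropy under which color refinement stabilizes in $(\log r)^{O(1)}$ rounds on every graph. A fixed finite alphabet achieves the same on graphs of polylogarithmic degree, and $O_\varepsilon(1)$ letters give $O(r^{\varepsilon})$ rounds on all graphs.
- Consequently, if a constant expected number of random bits is appended to each label, the approximation theorem of [1] holds with the diameter plus $(\log r)^{O(1)}$ layers. This applies to every data distribution and still uses scalar features.
- For richer noise we determine the worst-case number of rounds asymptotically, and the depth in excess of the diameter within a factor $2+o(1)$.
- Continuous noise at each node with probability above $1/2$ gives logarithmic excess depth. With probability $1/100$, nearly linear depth can remain necessary.

Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 states the results and Section 5 lists what remains open. All proofs are in the Appendix.

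## 2 Related Work

Approximation in probability modulo the unfolding equivalence goes back to Scarselli et al. [3]. The correspondence between layers and 1–WL rounds is due to [4, 5]. Without noise, color refinement can take $r-1$ rounds [6].

Unique identifiers make sufficiently deep and wide GNNs universal [7], and random features can supply them [8, 9]. Nerem et al. [10] study finite random palettes. They show that, for a fixed palette, random colors can fail to separate two graphs except with exponentially small probability. Our question is how many layers are needed to reach whatever separation the noisy labels allow.

Color refinement has been analyzed on random graphs [11], on random regular graphs [12], and on arbitrary graphs with randomly perturbed edges [13]. The last work, by Anastos, Kwan and Moore, is the closest to ours. One of its arguments gives each node a unique color with probability $1-o(1/\log r)$ and obtains components of logarithmic size in the *disparity graph*, which records the minority adjacencies between color classes. We leave the edges untouched, work at a constant noise level, and use no unique colors in the main theorem. Our minority sets are a time-dependent version of the disparity graph.

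Bassino, David and Nicaud [14] proved that Moore's algorithm takes $O(\log r)$ rounds on average for any deterministic transition structure with random final states. We use their observation that successively separated pairs form a forest. In an automaton, a word determines how both states of a pair move. In a graph, the neighbors of two nodes can be matched in many ways, and Theorem 4.3.1 shows that their result, which holds for every fixed bias of the labels, does not carry over.

We also borrow the extraction of separated subsets from connected sets [15], the Fourier method for anticoncentration [16], parity gadgets and one-way switches [17, 18], and the exchange of ends between repeated words from shotgun assembly [19]. The exploration proving Theorem 4.1.2(2) is modeled on the counting of important separators [20].

## 3 Preliminaries

### 3.1 Graphs

Graphs are simple, undirected and connected, with at least two and at most $r$ nodes, where $r\ge4$. Logarithms are in base 2. A node $v$ has a neighborhood $N(v)$ and a label $\ell_v\in\mathbb R^L$. The *topology* is the graph without its labels, and $d_{\max}$ is its maximum degree. For two nodes put
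$$\Delta(u,v)=N(u)\,\triangle\,N(v).$$
We call $|\Delta(u,v)|$ the *weight* of the pair $\{u,v\}$.

### 3.2 Graph neural networks

A GNN with $k$ layers starts from $h_v^0=\ell_v$ and computes
$$h_v^j=\mathrm{COMBINE}^{(j)}\big(h_v^{j-1},\ \mathrm{AGGREGATE}^{(j)}\{\!\{h_u^{j-1}:u\in N(v)\}\!\}\big).$$
Its output is $\varphi(G,v)=\mathrm{READOUT}(h_v^k)$. The lower bounds allow arbitrary components. The upper bounds use *scalar GNNs*. In these, $h_v^j\in\mathbb R$ for $j\ge1$, AGGREGATE sums a function of the neighbors' features, and all the functions involved are networks with one hidden layer and a fixed continuous nonpolynomial activation.

### 3.3 Unfolding trees and color refinement

The unfolding tree $T_v^0$ is a single node labeled $\ell_v$. The tree $T_v^{t+1}$ has a root labeled $\ell_v$ and the subtrees $T_u^t$, $u\in N(v)$.

Color refinement defines equivalences $\sim_t$. We have $u\sim_0v$ if $\ell_u=\ell_v$. We have $u\sim_{t+1}v$ if $u\sim_tv$ and the two nodes have equally many neighbors in every class of $\sim_t$. The class of $v$ is written $[v]_t$. Nodes of different graphs are compared in the disjoint union.

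It is known that $u\sim_tv$ if and only if $T_u^t=T_v^t$, and that the output of a $k$-layer GNN at $v$ depends only on $T_v^k$ [1]. A function $\tau(G,v)$ *preserves the unfolding equivalence* if it takes equal values on nodes whose trees agree at all depths.

**Definition 3.3.1.** A pair $\{u,v\}$ *splits at round* $t\ge1$ if $u\sim_{t-1}v$ and $u\not\sim_tv$. The *stabilization time* $s(G)$ is the least $t$ for which $\sim_t$ and $\sim_{t+1}$ coincide on $G$. ∎

### 3.4 Noisy labels

**Definition 3.4.1.** Let the labels on a fixed topology be independent, not necessarily with the same law. They are

- *$p$-spread* if $P(\ell_v=x)\le p$ for all $v$ and $x$;
- *$p$-atomic* if, for each $v$, the atoms of the law of $\ell_v$ have total mass at most $p$;
- *$q$-tagged*, for an integer $q\ge3$, if the last coordinate of each label, its *tag*, has the law
$$\nu_q(j)=\frac{q}{j(j+1)},\qquad j=q,q+1,\dots\qquad∎$$

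Tagged labels are $1/q$-spread. The law $\nu_q$ has finite entropy, so a tag can be generated from a bounded expected number of fair bits.

## 4 Main Results

### 4.1 Stabilization of color refinement

**Theorem 4.1.1 (Constant noise).** *There are absolute constants $q$ and $C$ such that, for every topology, each of the following holds with probability at least $1-1/r$.*

1. *If the labels are $q$-tagged, then $s(G)\le(\log r)^C$.*
2. *If the labels are $p$-spread with $p\le1/q$, then $s(G)\le\big(\min\{d_{\max},r^p\}\log r\big)^C$.*

The required amount of noise depends neither on $r$ nor on the degree. It is far too small to identify the nodes, even locally, as a large star shows.

The proof starts from a chain of pairs that split in consecutive rounds. A pair of weight $d$ offers about $d^2$ continuations of the chain, and it survives the first round with probability at most a large negative power of $d$. A union bound would finish the proof if these events were independent. However, their sets $\Delta$ may overlap heavily. We therefore replace the chain by a tour through well separated regions of the graph, and show that an equivalent partner can be carried along the whole tour.

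Richer noise gives sharper bounds.

**Theorem 4.1.2 (Richer noise).** *The following hold uniformly over all topologies.*

1. *If the labels are $2^{-H}$-spread and $H/\log\log r\to\infty$, then $s(G)\le(2+o(1))\log r/H$ with probability $1-o(1)$.*
2. *If the labels are $p$-atomic with $0<p<1/2$, then for every $t\ge2$,*
$$P(s(G)\ge t)\le r^2\Big(\frac p{1-p}\Big)^t.$$

### 4.2 Approximation capability

Let $\mathcal D$ be a Borel set of pairs $(G,v)$ in which $G$ has at most $r$ nodes and diameter at most $\rho$. Let $P$ be any Borel probability measure on $\mathcal D$. Let $\tau:\mathcal D\to\mathbb R$ be measurable and preserve the unfolding equivalence.

**Theorem 4.2.1 (Approximation by GNNs).** *For every integer $t\ge0$ and all $\varepsilon,\eta>0$, there is a scalar GNN with $\rho+t+1$ layers such that*
$$P\big(|\tau(G,v)-\varphi(G,v)|>\varepsilon\big)\le P\big(s(G)>t\big)+\eta.$$

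If $P$ is a mixture of the distributions covered by Section 4.1, those results give the depth directly. For an arbitrary $P$, we can supply the noise ourselves.

**Corollary 4.2.2.** *Append to each label an independent tag of law $\nu_q$, with $q$ as in Theorem 4.1.1. For every $\varepsilon>0$, a scalar GNN with at most $\rho+(\log r)^C+1$ layers approximates $\tau$ within $\varepsilon$ with probability at least $1-2/r$.*

Indeed, conditionally on the original graph, the new labels are independent and $q$-tagged. The function $\tau$ ignores the tags, so it preserves the finer equivalence that they induce. Since $r$ is only an upper bound on the number of nodes, the failure probability can be lowered by increasing $r$.

### 4.3 Lower bounds

A GNN *fails* on a $\{0,1\}$-valued target when $|\tau-\varphi|\ge1/2$.

**Theorem 4.3.1 (Weak noise).** *There is $c>0$ such that, for all large $r$, some finite family of integer-labeled graphs of diameter two, with a distinguished node, has the following property. Draw a graph uniformly from the family. Add to its labels i.i.d. noise with values in $[0,1)$ that is nonzero with probability at most $1/100$. Then:*

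1. *$s(G)\ge cr/\log r$ with probability at least $1-1/r$;*
2. *for some $\{0,1\}$-valued target preserving the unfolding equivalence, every GNN with at most $cr/\log r$ layers fails with probability at least $1/2-1/r$.*

**Theorem 4.3.2 (Uniform labels).** *Let the labels be independent and uniform on $2^H$ values, where $H=o(\log r)$ is a positive integer, and let $2\le\rho\le r/2$. There is a topology of diameter at most $\rho$, with a distinguished node, such that:*

1. *$s(G)\ge(2-o(1))\log r/H$ with probability $1-o(1)$;*
2. *for some $\{0,1\}$-valued target preserving the unfolding equivalence, every GNN with at most $\rho+(1-o(1))\log r/H$ layers fails with probability at least $1/2-o(1)$.*

Some remarks help to compare these statements.

- *Phase transition.* Add continuous noise to each of some fixed labels, independently with probability $\theta$. The resulting labels are $(1-\theta)$-atomic. For fixed $\theta>1/2$, the depth $\rho+O(\log r)$ suffices with high probability. For $\theta\le1/100$, nearly linear depth can be necessary.
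- *Sharpness.* For $\log\log r\ll H\ll\log r$, the constant 2 in Theorem 4.1.2 is exact. The worst-case depth in excess of the diameter lies between $(1-o(1))\log r/H$ and $(2+o(1))\log r/H$.
- *Parallel time.* Computing the stable coloring is P-complete in general [18]. A single round parallelizes, so on tagged graphs polylogarithmic parallel time suffices with high probability.

## 5 Conclusion

A constant number of random bits per node brings the depth of universal node-level GNNs within a polylogarithmic term of the diameter, whereas a small constant rate of noise does not.

For a fixed finite alphabet and unrestricted degrees, we have proved only a polynomial bound, whose exponent is inversely proportional to the alphabet size. We conjecture that $O(\log r)$ rounds suffice there too, once the alphabet is large enough. The constants $q$ and $C$ produced by our proof are very large, so Theorem 4.1.1 is an asymptotic statement. We have not determined what happens for $1/100<\theta\le1/2$. As in [1], the results do not bound the number of hidden neurons or address training.

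## Appendix

### Preliminary lemmas

**Lemma A.1.** *If $s(G)\ge t\ge1$, there are pairs $e_1,\dots,e_t$ such that $e_j$ splits at round $j$ and $e_{j-1}\subseteq\Delta(e_j)$ for $j\ge2$. These pairs are the edges of a forest.*

*Proof.* Some pair splits at round $t$. Suppose that $\{u,v\}$ splits at round $j\ge2$. The neighbor counts of $u$ and $v$ agree on every class of $\sim_{j-2}$ and differ on some class of $\sim_{j-1}$. So one class of $\sim_{j-2}$ contains two classes of $\sim_{j-1}$, with $u$ having more neighbors in the first and $v$ in the second. Take a node of $\Delta(u,v)$ from each to form $e_{j-1}$.

If the pairs contained a cycle, let $e_j$ be its edge of least index. All its other edges join $\sim_j$-equivalent nodes. By transitivity so would $e_j$, a contradiction. □

**Lemma A.2.** *Let $k\ge1$ labels be independent and $p$-spread, and let $a$ be a positive integer with $p<1/(2a)$. The probability that they form a prescribed multiset is at most $\min\{p,(a/k)^{a/2}\}$.*

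*Proof.* Conditioning on all labels but one gives the bound $p$.

For the other bound, replace each label by its cell in a finite partition, fine enough that each cell has probability at most $1/(2a)$ under each law. This can only enlarge the event. Take independent uniform angles $\theta_c$, one per cell, and put $\phi_v=\sum_cP(\ell_v\in c)e^{i\theta_c}$. By Hölder's inequality, the probability of the multiplicities $(n_c)$ is
$$\mathbb E\Big[e^{-i\sum_cn_c\theta_c}\prod_v\phi_v\Big]\le\max_v\mathbb E|\phi_v|^k.$$
The last expectation is convex in the law of the label, so it is largest for a law uniform on $2a$ cells. Grouping those cells in twos gives $|\phi_v|\le\frac1a\sum_{j=1}^a\cos(\pi y_j/2)$, with the $y_j$ independent and uniform on $[0,1]$. Since $\cos(\pi y/2)\le1-y^2$ on $[0,1]$,
$$\mathbb E|\phi_v|^k\le\Big(\int_0^\infty e^{-ky^2/a}\,dy\Big)^a\le(a/k)^{a/2}.\qquad□$$

Call a pair $\{u,v\}$ *balanced* if $N(u)\setminus N(v)$ and $N(v)\setminus N(u)$ carry the same multiset of labels. This event depends only on the labels in $\Delta(u,v)$, and it follows from $u\sim_1v$. If $Z$ is contained in one of the two sets, then, given all labels outside $Z$, balance prescribes the multiset on $Z$. Call a labeled graph *$D$-light* if every balanced pair has weight at most $D$.

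**Lemma A.3.** *With probability at least $1-r^{-2}$, the graph is $D$-light, where*

- *$D=O(r^{48p}\log r)$ for $p$-spread labels with $p\le1/3$;*
- *$D=O(\log^2r)$ for $q$-tagged labels.*

*Proof.* A balanced pair of weight above $2k$ has at least $k$ nodes on each side. By a union bound over pairs, we may take $D=2k$ as soon as $k$ labels form a prescribed multiset with probability at most $2r^{-4}$.

In the first case apply Lemma A.2 with $a=\min\{\lfloor1/(3p)\rfloor,\lceil\log r\rceil\}$ and $k=\lceil ar^{8/a}\rceil$. Here $r^{8/a}\le\max\{r^{48p},2^8\}$.

In the second case put $a=\lceil\log r\rceil$ and $k=2^9a^2$. Call a tag large if it is at least $qa$, which has probability $1/a$. By Chernoff's bound, at least $2^8a$ of the $k$ tags are large, except with probability $e^{-64a}\le r^{-4}$. Condition on which tags are large and on the values of the others. The large tags are then independent and $1/(qa+1)$-spread, and Lemma A.2 gives the bound $2^{-4a}\le r^{-4}$. □

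### Proof of Theorem 4.1.1

A *witness* is a sequence of pairs $f_1,\dots,f_n$, with positive even weights $d_1,\dots,d_n$, that has two properties.

- (W1) $f_i\subseteq\Delta(f_{i+1})$ for $i<n$.
- (W2) There are a set $I$ of *marked* indices and pairwise disjoint sets $Q_i\subseteq\Delta(f_i)$, $i\in I$, with $|Q_i|\ge d_i/2$, such that $W=\prod_{i\in I}d_i$ satisfies
$$W^{1000}\ge r^2\prod_{i=1}^nd_i.$$

Being a witness depends only on the topology. A witness is *balanced* if all its pairs are. We show that balanced witnesses are unlikely, and then that slow refinement produces one.

**Lemma A.4.** *There is an absolute constant $p_0>0$ such that, for $p_0$-spread labels, a balanced witness exists with probability at most $r^{-4}$.*

*Proof.* Put $a=60000$ and $p_0=(8a)^{-a/2}$. By Lemma A.2, any $k$ labels form a prescribed multiset with probability at most
$$\sqrt{p_0}\,(a/k)^{a/4}=(8k)^{-15000}.\tag{1}$$

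Fix a witness and process its marked indices in order of nondecreasing weight. Accept $j$ if at least $d_j/4$ nodes of $\Delta(f_j)$ lie outside all the sets $\Delta(f_i)$ with $i$ previously accepted.

If $j$ is rejected, more than $d_j/4$ nodes of $Q_j$ lie in those sets. Let each such node charge $4\log d_j/d_j$ to a previously accepted $i$ whose set contains it. The function $\log d/d$ is nonincreasing on the positive even integers, so the charge is at most $4\log d_i/d_i$. Since the $Q_j$ are disjoint, $i$ is charged at most $d_i$ times. Hence
$$\sum_{j\text{ rejected}}\log d_j\le4\sum_{i\text{ accepted}}\log d_i,$$
and the accepted weights have product at least $W^{1/5}$.

An accepted pair $f_j$ has, on one of its sides, $\lceil d_j/8\rceil$ nodes on which the balance of the previously accepted pairs does not depend. By (1), it is balanced with conditional probability at most $d_j^{-15000}$. So the witness is balanced with probability at most
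$$W^{-3000}\le r^{-6}\prod_{i=1}^nd_i^{-3}.$$

There are at most $r^2$ choices for $f_n$, and at most $d_{i+1}^2$ choices for $f_i$ given $f_{i+1}$. All weights are at least 2. Summing over $f_1$, then $f_2$, and so on, shows that $\prod_id_i^{-3}$ has total at most $r^22^{-n}$ over the witnesses of length $n$. Summing over $n$ proves the lemma. □

The rest of the argument is deterministic. A node $y$ divides each class $Y$ of $\sim_t$ into two *sides*, $Y\cap N(y)$ and $Y\setminus N(y)$. Let $m_t(y)$ be the sum, over all classes, of the size of the smaller side. The *minority set* $F_t(y)$ is the union of all sides that contain at most half of their class. Thus
$$m_t(y)\le|F_t(y)|\le2m_t(y).$$
Put $g_t(y)=2m_t(y)+2$. A *$t$-walk* is a sequence $y_0,\dots,y_k$ with $y_{i+1}\in F_t(y_i)$. Its *cost* is $\prod_{i=0}^kg_t(y_i)$.

**Lemma A.5.**

(a) *If $y\sim_{t+1}y'$, then $\Delta(y,y')$ can be partitioned into pairs $\{w,w'\}$ with $w\sim_tw'$, $w\in N(y)\setminus N(y')$ and $w'\in N(y')\setminus N(y)$. Each such pair meets $F_t(y)$, and $|\Delta(y,y')|\le2m_t(y)$.*

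(b) *For every $y$ there is $y^*\sim_ty$ with $|\Delta(y,y^*)|\ge m_{t+1}(y)$.*

(c) *If $y\sim_{t+1}y'$, possibly with $y=y'$, and $w\in F_t(y)$, there is $w'\sim_tw$ with $y,y'\in\Delta(w,w')$.*

(d) *Fix $y_0$ and $x\ge1$. Over all $t$ together, at most $2x^3$ nodes are endpoints of $t$-walks from $y_0$ of cost at most $x$.*

*Proof.* (a) In each class of $\sim_t$, the sets $N(y)\setminus N(y')$ and $N(y')\setminus N(y)$ have the same size and lie on opposite sides for $y$.

(b) Choose $y^*$ uniformly in $X=[y]_t$. All nodes of a class $Y$ of $\sim_{t+1}$ have the same number $\beta|X|$ of neighbors in $X$. Therefore
$$\mathbb E|\Delta(y,y^*)\cap Y|=(1-\beta)|Y\cap N(y)|+\beta|Y\setminus N(y)|,$$
which is at least the size of the smaller side. Now sum over $Y$.

(c) Let $Y=[w]_t$. If $w\in N(y)$, put $S=Y\cap N(y)$ and $S'=Y\cap N(y')$. Otherwise let $S$ and $S'$ be the complements of these sets in $Y$. Then $w\in S$ and $|S|=|S'|\le|Y|/2$. If $w\notin S'$, choose $w'\in S'\setminus S$. If $w\in S'$, then $|S\cup S'|<|Y|$, and we choose $w'\in Y\setminus(S\cup S')$. In both cases each of $S,S'$ contains exactly one of $w,w'$.

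(d) Refining a class cannot increase the sum of the smaller sides, so $m_{t+1}(y)\le m_t(y)$. If equality holds, a side containing at most half of its class contains at most half of every subclass. In that case $F_t(y)\subseteq F_{t+1}(y)$. So the union of the sets $F_t(y)$ with $m_t(y)=j$ has at most $2j$ elements.

Record each step of a walk by $j=m_t(y_i)\ge1$ and the position of $y_{i+1}$ in this union. Give a record the mass $\prod(2j+2)^{-3}$. Since $\sum_{j\ge1}2j(2j+2)^{-3}<1/2$, all records together have mass at most 2. A walk of cost at most $x$ has a record of mass at least $x^{-3}$, and the record determines its endpoint. □

**Lemma A.6.** *There is an absolute constant $C_0$ with the following property. If $G$ is $D$-light for an integer $D\ge1$, and $s(G)\ge C_0D^{37}\log^2r$, then $G$ has a balanced witness.*

*Proof.* Put $B=2D+2$. By Lemma A.5(b), $m_t(y)\le D$ and $g_t(y)\le B$ for all $y$ and all $t\ge2$. Since $s(G)<r$, we may assume $B\le r$. Set
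$$J=\lceil\log r/\log B\rceil,\qquad M=4JB^{24},\qquad\Lambda=\lceil22\log r\rceil+3,$$
so that $r\le B^J\le r^2$.

Take the chain of Lemma A.1 with $T=s(G)$. Let $K$ be the set of nodes in its last $M$ pairs, $e_{T-M+1},\dots,e_T$. These pairs form a forest, so $M<|K|\le2M$. Let $R$ be the set of endpoints of all $t$-walks, $t\ge2$, that start in $K$ and cost at most $B^4$. Then $K\subseteq R$, and Lemma A.5(d) gives $|R|\le16JB^{36}$.

*Step 1: an interval on which the minority relation is constant and symmetric.*

For $y\in R$, the quantities $m_t(y)$ and $\min\{|[y]_t|,3D\}$ are nonincreasing. Together they change at most $4D$ times after round 2. Over all of $R$ there are at most $32JB^{37}$ changes. If $C_0$ is large enough, there is therefore an interval $[\sigma,\sigma+\Lambda]\subseteq[2,T-M]$ on which none of them changes. Write $F,m,g$ for $F_\sigma,m_\sigma,g_\sigma$. We claim that, for $y,w\in R$ and $t$ in this interval,
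$$w\in F_t(y)\iff w\in F(y)\iff y\in F(w).\tag{2}$$

Say that $x$ *agrees* with $x'$ if their entry in the adjacency matrix equals that of $y$ and $w$. Let $\delta$ be the fraction of agreeing elements of $[y]_{\sigma+1}\times[w]_{\sigma+1}$. Every $x\in[y]_{\sigma+1}$ agrees with as many nodes of $[w]_\sigma$ as $y$ does.

If $|[w]_\sigma|<3D$, the class of $w$ is constant on the interval. The first equivalence is then clear, and $w\in F(y)$ if and only if $\delta\le1/2$.

Otherwise $|[w]_t|\ge3D$ throughout the interval. If $w\in F(y)$, every $x\in[y]_{\sigma+1}$ agrees with at most $D$ nodes of $[w]_\sigma$, hence with at most a third of $[w]_t$. If $w\notin F(y)$, it disagrees with at most $D$ of them, hence agrees with at least two thirds of $[w]_t$. The same two conclusions follow.

The definition of $\delta$ is symmetric in $y$ and $w$, which proves (2). Let $\Gamma$ be the undirected graph on $R$, with loops allowed, in which $y$ and $w$ are adjacent when $w\in F(y)$. Its walks are $\sigma$-walks.

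*Step 2: separated regions.*

For consecutive pairs among the last $M$, the two nodes of $e_j$ lie in one class of $\sim_\sigma$. They are on opposite sides for each $y\in e_{j-1}$, so $F(y)$ meets $e_j$. Hence $K$ induces at most two components in $\Gamma$. One of them, $K'$, has more than $2JB^{24}$ nodes.

Call two nodes *close* if a walk in $\Gamma$ of cost at most $B^8$ joins them. By Lemma A.5(d), a node is close to at most $2B^{24}$ nodes. Choose $z_1,\dots,z_J\in K'$ successively, starting anywhere. Each new node is taken not close to any earlier one, but adjacent to a node that is close to an earlier one. The size and connectivity of $K'$ make this possible. Each $z_i$ with $i>1$ is then joined to an earlier one by a *connecting walk* of cost at most $B^9$.

Since $|K'|>2B^3$, some path from $z_i$ that is shortest in $\Gamma$, by number of edges, has cost greater than $B$. Let $\Pi_i$ be its shortest initial segment of cost greater than $B$. Its cost is at most $B^2$. Select every fifth node of $\Pi_i$, with an offset for which the selected values of $g$ have product at least $B^{1/5}$. Call these nodes *stops*. Then
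$$\prod_{y\text{ a stop}}g(y)\ge B^{J/5}\ge r^{1/5}.\tag{3}$$

The *territory* of a stop $y$ is $F(y)\cup\bigcup_{w\in F(y)}F(w)$. If $y$ is on $\Pi_i$, each node of its territory is reached from $z_i$ by a $\sigma$-walk of cost at most $B^4$. Such a walk lies in $R$, hence in $\Gamma$. Territories on the same path are disjoint, because their stops are at distance at least 5 in $\Gamma$. Territories on different paths are disjoint, because no two of the $z_i$ are close.

Traversing every connecting walk and every $\Pi_i$ once in each direction gives a closed walk $y_0,\dots,y_k$ through all the stops. It satisfies
$$\prod_{i=1}^kg(y_i)\le B^{22J}\le r^{44}.\tag{4}$$
Each factor is at least 4, so $k\le22\log r$.

*Step 3: carrying a partner along the walk.*

Put $t_i=\sigma+\Lambda-1-i\ge\sigma+2$. We construct partners $y_i'\sim_{t_i}y_i$ and a list of pairs, starting from $y_0'=y_0$ and the empty list.

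Let $i\ge1$. By (2), $y_i\in F_{t_i}(y_{i-1})$. Lemma A.5(c) gives $y_i'\sim_{t_i}y_i$ with $y_{i-1},y_{i-1}'\in\Delta(y_i,y_i')$. Append $\{y_i,y_i'\}$ to the list. If $y_i$ is a stop that has not yet been treated, treat it as follows.

- If $|\Delta(y_i,y_i')|\ge m(y_i)/2$, mark the pair just appended.
- Otherwise, Lemma A.5(b) gives $y^*\sim_{t_i}y_i$ with $|\Delta(y_i,y^*)|\ge m_{t_i+1}(y_i)=m(y_i)$. Lemma A.5(a) partitions this set into at least $m(y_i)/2$ pairs that are equivalent at round $t_i-1$. One of them, $\{w,w'\}$, avoids $\Delta(y_i,y_i')$. So $y_i'$ has the same adjacencies to $w,w'$ as $y_i$, and $y_i,y_i'\in\Delta(w,w')$. Append $\{w,w'\}$ and then $\{y_i,y^*\}$. Mark whichever of the two has the larger weight, breaking ties arbitrarily, and replace $y_i'$ by $y^*$.

The list satisfies (W1). All its pairs are $\sim_{\sigma+1}$-equivalent, hence balanced, and their weights are positive and even.

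The pair marked at a stop $y$ contains a node $x\in\{y\}\cup F(y)$. By Lemma A.5(a), at least half of its set $\Delta$ lies in $F(x)$, hence in the territory of $y$. This provides the disjoint sets in (W2).

The weight $d$ of that pair is at least $\max\{2,m(y)/2\}$, so $g(y)\le4d+2\le d^4$. By (3), $W\ge r^{1/20}$. The first pair appended at step $i$ has weight at most $g(y_i)$. Each stop adds at most two more pairs, neither heavier than its marked pair. By (4),
$$r^2\prod_id_i\le r^{46}W^2\le W^{922}.$$
So the list is a balanced witness. □

To prove the theorem, take an integer $q\ge1/p_0$. By Lemmas A.3, A.4 and A.6, with probability at least $1-r^{-2}-r^{-4}$ we have $s(G)<C_0D^{37}\log^2r$, with $D$ as in Lemma A.3. Every graph is also $2d_{\max}$-light. Both statements follow for a large enough $C$. □

### Proof of Theorem 4.1.2

(1) Here Lemma A.3 gives $D=O(\log r)$. In a $D$-light graph, the pairs $e_2,\dots,e_t$ of Lemma A.1 have weight at most $D$. The topology admits at most $r^2D^{2t}$ such chains. Each pair in a chain has equal labels, and for a fixed forest with $t$ edges this has probability at most $2^{-Ht}$. Therefore
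$$P(s(G)\ge t)\le r^{-2}+r^2(D^22^{-H})^t=r^{-2}+r^22^{-(1-o(1))Ht}.$$
This tends to zero if $t>(2+\varepsilon)\log r/H$, for any fixed $\varepsilon>0$.

(2) Call a node *atomic* if its label is an atom of its own law. Almost surely, the label of every nonatomic node is unique in the graph.

Fix a pair $\{u,v\}$. To split at round $t\ge2$, both its nodes must be atomic, which has probability at most $p^2$. Condition on this, and start from $S=\{u,v\}$ and $I=\emptyset$. Two nodes of $S$ have the same *type* if they have the same neighbors in $I$. As long as some $w\notin S\cup I$ is adjacent to exactly one of two nodes of the same type, reveal whether the first such $w$ is atomic. If it is, add it to $S$. Otherwise add it to $I$.

Every addition to $I$ increases the number of types, so at the end there are at least $|I|+1$ types. At that point, nodes of the same type have the same neighbors outside $S$. Nodes of $S$ that are $\sim_1$-equivalent have the same type, because the labels in $I$ are unique.

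It follows that, for $j\ge1$, the restriction of $\sim_{j+1}$ to $S$ is obtained from that of $\sim_j$ by a refinement step inside the induced subgraph on $S$. Once this restriction fails to change, it never changes again. If $\{u,v\}$ splits at round $t$, the restriction thus changes in all the rounds $2,\dots,t$, and $|S|\ge|I|+t$.

So the number $Z$ of atomic answers minus nonatomic answers ends at a value of at least $t-2$. Each answer is atomic with conditional probability at most $p$. Hence $((1-p)/p)^Z$ is a nonnegative supermartingale starting at 1, and the event has probability at most $(p/(1-p))^{t-2}$. A union bound over the pairs completes the proof. □

### Proof of Theorem 4.2.1

Put $k=\rho+t+1$ and $\mathcal D'=\{(G,v)\in\mathcal D:s(G)\le t\}$.

*On $\mathcal D'$, the target depends only on $T_v^k$.* Let $(G,v),(G',v')\in\mathcal D'$ have equal trees of depth $k$. Every node of $G'$ occurs in the tree of $v'$ at depth at most $\rho$. So every node $y$ of the disjoint union has a representative $\bar y$ in $G$ with $y\sim_{t+1}\bar y$. If $y\sim_tz$, then $\bar y\sim_t\bar z$. Since $s(G)\le t$, this gives $\bar y\sim_{t+1}\bar z$, and so $y\sim_{t+1}z$. The union is therefore stable at round $t$, and the trees of $v$ and $v'$ agree at all depths.

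*Reduction to finitely many trees.* The domain lies in a finite disjoint union of Euclidean spaces, one for each topology and node. By Lusin's theorem, $\tau$ is continuous on a compact $\mathcal K\subseteq\mathcal D'$ with $P(\mathcal D'\setminus\mathcal K)\le\eta/2$.

There is $\delta>0$ such that $\tau$ differs by at most $\varepsilon/2$ on any two points of $\mathcal K$ whose depth-$k$ trees admit an isomorphism changing each label coordinate by at most $\delta$. Otherwise, take counterexamples with $\delta\to0$ and pass to a convergent subsequence with fixed topologies and a fixed isomorphism. The two limits have equal trees and different targets, a contradiction.

Choose a grid of mesh $\delta$ whose hyperplanes almost surely contain no label. Shrink $\mathcal K$ to a compact set avoiding them, losing mass at most $\eta/2$. After replacing each label by its grid cell, only finitely many trees of depth at most $k$ occur at nodes of the graphs in $\mathcal K$.

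*The network.* Encode these trees by distinct powers of $r$. All degrees are below $r$, so the code of a node and the sum of its neighbors' codes determine its code at the next depth. Let READOUT send a depth-$k$ code arising from $\mathcal K$ to the target value of one point with that code. The error on $\mathcal K$ is at most $\varepsilon/2$.

Each map used here, including the map from labels to codes, extends to a continuous function that is locally constant near the compact set of arguments that occur. Networks with one hidden layer and a continuous nonpolynomial activation approximate continuous functions uniformly on compact sets [21]. Sufficiently accurate approximations keep all arguments inside those neighborhoods and change the output by at most $\varepsilon/2$. □

### Proof of Theorem 4.3.1

*The graphs.* Let $\alpha=\{\alpha_0,\alpha_1\}$, $\beta$ and $\gamma$ be three pairs of nodes. The gadget $X(\alpha,\beta,\gamma)$ consists of four new nodes, indexed by $(i,j)\in\{0,1\}^2$. The node $(i,j)$ is adjacent to $\alpha_i$, $\beta_j$ and $\gamma_{i\oplus j}$.

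Take an even $w=\Theta(\log r)$, with a large implied constant, and $J=\lfloor(r-1)/(20w)\rfloor-1$. There are levels $0,\dots,J$, each with $w$ *cells*, and permutations $\pi_1,\dots,\pi_J$ of $\{1,\dots,w\}$.

- Every cell has pairs $\alpha,\beta,\gamma$ and the edges $\alpha_i\beta_i$.
- A cell below level $J$ also has a pair $\gamma'$ and the gadgets $X(\alpha,\beta,\gamma)$ and $X(\alpha,\beta,\gamma')$.
- Cell $k$ of level $j\ge1$ has a gadget on its own $\alpha$, the $\gamma$ of cell $k$ of level $j-1$, and the $\gamma'$ of cell $\pi_j(k)$ of level $j-1$. These are its *predecessors*.
- A cell of level $J$ has a *twist bit* $b$ and the edges $\beta_i\gamma_i$ and $\gamma_i\alpha_{i\oplus b}$.

A cell has at most 20 nodes. The distinguished node is a hub adjacent to all other nodes. The hub, each pair and each gadget receive their own integer label, except that the two nodes of each $\alpha$ in level 0 receive different ones. The family consists of all choices of twist bits.

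*The target.* Whatever the noise, the stable coloring is discrete. Indeed, separating $\alpha$ separates $\beta$, and separating two pairs of a gadget separates its four nodes and its third pair. In level $J$, separating $\beta$ separates $\gamma$. The unfolding tree of the hub therefore determines the labeled graph. It determines each twist bit, since $\alpha\cup\beta\cup\gamma$ induces two triangles or a hexagon. So the parity $\tau$ of the twist bits preserves the unfolding equivalence.

*A path without noise.* Call a cell *clean* if none of its labels is perturbed. Cells are clean independently, each with probability at least $4/5$. Call a cell *alive* if it is clean and either lies in level 0 or has an alive predecessor.

Choose the permutations independently and uniformly. Suppose that a set $A$ of $w/2$ cells of level $j-1$ is alive. Then $|\pi_j^{-1}(A)\setminus A|$ is hypergeometric with mean $w/4$. By Hoeffding's inequalities [22], except with probability $e^{-\Omega(w)}$, at least $2w/3$ cells of level $j$ have an alive predecessor and at least $w/2$ of these are clean. Likewise, at least half of level 0 is alive.

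So level $J$ has an alive cell with probability at least $1-1/r$. By averaging, fix permutations for which this holds at noise rate $1/100$. By coupling, it then holds at all smaller rates.

*Slow refinement.* Take a path of alive cells from level 0 to level $J$. Call the following pairs *merged*: all $\alpha$ and $\beta$ on the path, one $\gamma$ or $\gamma'$ leading from each cell to the next, and the $\gamma$ of the last cell. Every gadget touches zero, two or three merged pairs.

Partition the nodes into blocks. Each merged pair is a block. Two nodes of a gadget share a block if they have the same neighbors in its unmerged pairs. All other blocks are singletons.

A gadget with two merged pairs has two blocks, and each node of those pairs has one neighbor in each block. A gadget with three merged pairs is a single block, in which each node of those pairs has two neighbors. It follows that nodes in a common block have equally many neighbors in every block.

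Outside level 0, labels are constant on blocks. Edges not incident with the hub change the level by at most one. By induction on $t$, every block in a level above $t$ is contained in a class of $\sim_t$. The merged pairs of the last cell are thus $\sim_{J-1}$-equivalent, so $s(G)\ge J$.

Flipping the twist bit of that cell only exchanges neighbors within these pairs. By a second induction, it changes no unfolding tree of depth at most $J$. It does flip $\tau$. The twist bits are independent of the noise, so, given the noise and the path, a GNN with at most $J$ layers fails with probability at least $1/2$. Finally, $J=\Omega(r/\log r)$. □

### Proof of Theorem 4.3.2

Put $M=\lfloor r/(10\log r)\rfloor$, and let $t$ be the largest integer with $2^{H(2t+1)}\le M^2/\log r$. Then $t=(1-o(1))\log r/H$ and $n:=2^{2tH}=M^{2-o(1)}$.

Take $M$ disjoint paths, called *legs*, with $2t+2$ nodes each. Join all their nodes to a hub. Attach to the hub a further path with $\rho-1$ edges, ending at the distinguished node $v$. Read the labels of a leg as a word $awb$, where $w$ has length $2t$.

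The hub and the ends of the legs can be recognized from degrees. So the unfolding tree of an end determines the word read from it, and the tree of $v$ determines the multiset of words up to reversal. With probability $1-o(1)$, all of the following hold.

1. Two legs read $awb$ and $awb'$ with $b\ne b'$.
2. Two legs read $awb$ and $a'wb'$ with $a\ne a'$ and $b\ne b'$.
3. No three legs have the same middle word up to reversal, and no two share a palindromic middle word.

For each of the first two, the events for the different pairs of legs are pairwise independent and their expected number is $\Omega(\log r)$, so Chebyshev's inequality applies. The third fails with probability $O(M^3n^{-2}+M^2n^{-3/2})=o(1)$.

In the first event, the initial nodes of the two legs are equivalent at round $2t$ and are eventually separated. Hence $s(G)\ge2t+1$, which proves part 1.

Call $w$ *ambiguous* if it lexicographically precedes its reversal, it is the middle word of exactly two suitably oriented legs $awb$ and $a'wb'$, and these satisfy $a\ne a'$ and $b\ne b'$. By the second and third events, an ambiguous word exists with probability $1-o(1)$. Identify the labels with integers. Set $\tau=1$ if the least ambiguous word exists and has $(a-a')(b-b')>0$, and set $\tau=0$ otherwise. This target preserves the unfolding equivalence.

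Exchanging $b$ and $b'$ for the least ambiguous word is a measure-preserving involution that flips $\tau$. Within a leg, no neighborhood of radius $t$ contains both ends. So the exchange preserves the multiset of rooted, labeled neighborhoods of radius $t$ within the legs.

By induction on $j\le t$, the hub has the same depth-$j$ tree before and after the exchange, and leg nodes with equal radius-$j$ neighborhoods in their legs have equal depth-$j$ trees. The hub therefore keeps its tree of depth $t+1$, and $v$ keeps its tree of depth $\rho+t$. A GNN with at most $\rho+t$ layers fails on at least one labeling in each exchanged couple, which proves part 2. □

## References

[1] G. A. D'Inverno, M. Bianchini, M. L. Sampoli, F. Scarselli. On the approximation capability of GNNs in node classification/regression tasks. arXiv:2106.08992.

[2] A. Krebs, O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: lower bounds for the depth. LICS, 2015.

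[3] F. Scarselli, M. Gori, A. C. Tsoi, M. Hagenbuchner, G. Monfardini. Computational capabilities of graph neural networks. IEEE Trans. Neural Networks 20, 2009.

[4] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[5] C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.

[6] S. Kiefer, B. D. McKay. The iteration number of colour refinement. ICALP, 2020.

[7] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.

[8] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.

[9] L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699.

[10] R. R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.

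[11] L. Babai, P. Erdős, S. M. Selkow. Random graph isomorphism. SIAM J. Comput. 9, 1980.

[12] M. Isaev, T. Makai, B. D. McKay, P. Prałat, J. Tan, M. Zhukovskii. Canonical labelling of random regular graphs. ICALP, 2026.

[13] M. Anastos, M. Kwan, B. Moore. Smoothed analysis for graph isomorphism. STOC, 2025. arXiv:2410.06095.

[14] F. Bassino, J. David, C. Nicaud. On the average complexity of Moore's state minimization algorithm. STACS, 2009.

[15] J. Beck. An algorithmic approach to the Lovász local lemma I. Random Structures Algorithms 2, 1991.

[16] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. Period. Math. Hungar. 8, 1977.

[17] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.

[18] M. Grohe. Equivalence in finite-variable logics is complete for polynomial time. Combinatorica 19, 1999.

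[19] E. Mossel, N. Ross. Shotgun assembly of labeled graphs. IEEE Trans. Network Sci. Eng. 6, 2019.

[20] D. Marx. Parameterized graph separation problems. Theoret. Comput. Sci. 351, 2006.

[21] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks 6, 1993.

[22] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.
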